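\documentclass{llncs}
\usepackage{amsmath,amssymb}

\def\x{{\bf x}}
\def\y{{\bf y}}
\def\a{{\bf a}}
\def\b{{\bf b}}
\def\c{{\bf c}}
\def\one{{\bf 1}}
\def\F{{\cal F}}
\def\N{{\cal N}}

\begin{document}
\title{Log-Optimal Portfolio Selection Using an
Infinite-Horizon Minimax Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper determines which guarantees a portfolio strategy can give, on
every market sequence, against a class of strategies that use side
information. Take any Borel class and any proposed regret bound. We prove
that a deterministic strategy meets the bound up to an additive constant on
each sequence if and only if, in every finitely valued stochastic market,
the log-optimal portfolio that knows the law meets it almost surely.
Neither continuity of the reference strategies nor boundedness of the
returns is assumed. For compact sets of signals and returns, the strategy
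can be chosen log-optimal for weakly calibrated forecasts. We deduce an
exact formula for the least possible loss of growth rate against any Borel
class. Against each Lipschitz function of a real signal we obtain regret
$o(T^{1/3})$ for bounded returns and $o(T^{1/2})$ for arbitrary positive
returns, and we show that neither rate can be improved.
\end{abstract}

\section{Introduction}\label{intro}

We work in the sequential investment model of Breiman~\cite{Bre},
Algoet and Cover~\cite{AC} and Cover~\cite{Cov}, with side information as
in V'yugin~\cite{Vyu}.

There are $k\ge2$ assets. In round $t$ an investor sees a signal $z_t$
from a Polish space $C$ and chooses a portfolio $\b^*_t$ from the simplex
$\Gamma$ of probability vectors in $\mathbb R^k$. The market then reveals
a vector $\x_t$ of price relatives from a nonempty Borel set
$X\subseteq(0,\infty)^k$. The main examples of $X$ are the {\it cube}
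$[\lambda_1,\lambda_2]^k$, where $0<\lambda_1<\lambda_2$, and the whole
{\it orthant} $(0,\infty)^k$. A stationary strategy is a function
$\b:C\to\Gamma$. The two wealths and the regret after $T$ rounds are
$$
S^*_T=\prod_{t=1}^T(\b^*_t\cdot\x_t),\qquad
S_T(\b)=\prod_{t=1}^T(\b(z_t)\cdot\x_t),\qquad
R_T(\b)=\ln\frac{S_T(\b)}{S^*_T}.
$$

In the probabilistic theory, the signals and returns have a law $P$. An
investor who knows $P$ can maximize the conditional expectation of
$\ln(\b\cdot\x_t)$ in each round. Any fixed competitor almost surely beats
this {\it log-optimal portfolio} by at most a bounded factor~\cite{AC}.
If $P$ is unknown but stationary and ergodic, the same growth rate can
still be reached; see Algoet~\cite{Alg} and Gy\"orfi et al.~\cite{GLU}.

The worst-case theory uses a reference class $\F$ in place of a law.
Cover~\cite{Cov} treated constant portfolios, and Cover and
Ordentlich~\cite{CO} treated finitely many signals. For returns in a cube
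and signals in an interval, V'yugin~\cite{Vyu} showed that the log-optimal
portfolio for randomized calibrated forecasts satisfies
\begin{equation}\label{old}
\liminf_{T\to\infty}\frac1T\ln\frac{S^*_T}{S_T(\b)}\ge0
\end{equation}
almost surely, for every continuous $\b$. For Lipschitz $\b$ he gave the
rate $(\ln T)^{-1/(k+2)+\nu}$ with any $\nu>0$. He also showed by an
example that (\ref{old}) may fail for discontinuous $\b$.
Vovk~\cite{Vov} proved a deterministic result of the type (\ref{old}) for
continuous convex losses. Cuchiero et al.~\cite{CSW} studied Lipschitz
functions of the market weights. Bhatt et al.~\cite{BRK} admitted
discontinuous rules, under stochastic assumptions on the signals.

Much faster rates are known in online regression. The minimax regret over
a ball of Lipschitz functions on an interval has exponent $1/3$ for the
square loss and for exp-concave losses with bounded
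gradients~\cite{RS,LGW1,LGW2}. It has exponent $1/2$ for the logarithmic
loss~\cite{BFR,JPR}. In binary classification, infinite-horizon
learnability has been characterized in several senses by Bousquet et
al.~\cite{BHM}, Hanneke and Wang~\cite{HW} and Lu~\cite{Lu1,Lu2}.

In Section~\ref{main} we replace the continuous functions in (\ref{old})
by any Borel class $\{\b_\theta\}$, and the bound $o(T)$ by any bound
$r_T(\theta)$. Theorem~\ref{thm-main} says that
$$
R_T(\b_\theta)\le r_T(\theta)+O(1)
$$
can be guaranteed deterministically on all sequences exactly when the
log-optimal portfolio satisfies it almost surely in all finitely valued
stochastic markets. Thus the probabilistic and the worst-case theories
admit the same regret bounds, at every scale down to additive constants.
The constant may depend on $\theta$ and on the sequence, just as the speed
of convergence in (\ref{old}) may.

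For a fixed horizon, duality between regret and stochastic adversaries is
well known; see Abernethy et al.~\cite{AABR} and, for bounds depending on
the comparator, Foster et al.~\cite{FRS}. The fixed-horizon minimax value
does not describe guarantees such as (\ref{old}). For the continuous class
it is linear in $T$, because a continuous function can take arbitrary
values at $T$ distinct signals. Other relatives of our theorem are Ville's
theorem and the minimax theorems of game-theoretic
probability~\cite{SV,Fro}, the theory of packing dimension and
gales~\cite{JP,AHLM}, and Martin's determinacy of Blackwell
games~\cite{Mar}. Martin's theorem concerns finite sets of moves and Borel
payoffs. In our game the signals range over an uncountable set, the
quantifier over $\theta$ makes the winning condition coanalytic, and the
strategy is required to be Borel.

In Section~\ref{rate} we find the exact rate in the setting of~\cite{Vyu}.
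One strategy has regret $o(T^{1/3})$ against every Lipschitz portfolio,
which is below the minimax order, and no bound $\delta_TT^{1/3}$ with a
prescribed $\delta_T\to0$ is attainable. For the orthant the same holds
with exponent $1/2$.

In Section~\ref{disc} we use the main theorem to compute, for every Borel
class, the best constant on the right-hand side of (\ref{old}).

\section{Main result}\label{main}

{\bf Novikov separation theorem}.
We recall some facts from Kechris~\cite{Kec}. Let
$\N=\mathbb N^{\mathbb N}$, and let $[u]$ be the set of points of $\N$
that begin with a finite string $u$. A subset of a Polish space is
{\it analytic} if it is empty or is a continuous image of $\N$. It is
{\it coanalytic} if its complement is analytic. Borel sets are analytic.
Analytic sets are preserved by countable unions and intersections, finite
products, and Borel images and preimages.

Novikov's theorem \cite[Theorem 28.5]{Kec} states that countably many
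analytic sets with empty intersection have Borel supersets with empty
intersection. Taking complements gives the form we need.

\begin{theorem}\label{thm-nov}
If coanalytic sets $D_1,D_2,\dots$ cover a Polish space $Y$, then there is
a Borel function $i:Y\to\mathbb N$ such that $y\in D_{i(y)}$ for all $y$.
\end{theorem}

{\bf The portfolio game}.
The protocol is shown in Fig.~\ref{fig}. A {\it path} is a sequence
$z_1,\x_1,z_2,\x_2,\dots$, and a {\it history} $h$ of length $t$ consists
of its first $t$ pairs. A {\it strategy} is any map
$(h,z)\mapsto\b^*\in\Gamma$. A {\it randomized strategy} also depends on a
random seed, independent of the market, and is measurable in the seed for
each $(h,z)$.

\begin{figure}
\fbox{\parbox{11.7cm}{
FOR $t=1,2,\dots$\\
\hspace*{1em}{\it Market} shows a signal $z_t\in C$.\\
\hspace*{1em}{\it Investor} chooses $\b^*_t\in\Gamma$.\\
\hspace*{1em}{\it Market} shows $\x_t\in X$, and the wealth becomes
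$S^*_t=S^*_{t-1}(\b^*_t\cdot\x_t)$.\\
ENDFOR}}
\caption{The portfolio game, with $S^*_0=1$}\label{fig}
\end{figure}

A {\it Borel class} is a nonempty family
$\F=\{\b_\theta:\theta\in\Theta\}$, where $\Theta$ is Polish and
$(\theta,z)\mapsto\b_\theta(z)\in\Gamma$ is Borel. A {\it regret bound} is
a sequence of Borel functions $r_T:\Theta\to\mathbb R$. We ask when
Investor can ensure
\begin{equation}\label{goal}
\sup_T\,\bigl(R_T(\b_\theta)-r_T(\theta)\bigr)<\infty .
\end{equation}

Two standard facts will be used. First, countably many strategies can be
{\it mixed}. Dividing the initial capital among them in proportions
$\pi_i>0$ gives a strategy with wealth $\sum_i\pi_iS^i_T$, and it is Borel
if they are.

Second, suppose that $\b^*$ maximizes $\int\ln(\b\cdot\x)\,p(d\x)$ over
$\Gamma$, where $p$ is a compactly supported distribution on $X$.
Differentiating along the segment from $\b^*$ to $\b$ gives
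\begin{equation}\label{KT}
\int\frac{\b\cdot\x}{\b^*\cdot\x}\,p(d\x)\le1
\qquad\mbox{for all }\b\in\Gamma .
\end{equation}
A {\it simple market} is a random path in which each pair $(z_t,\x_t)$
takes finitely many values. Its {\it log-optimal portfolio} is such a
maximizer for the conditional law of $\x_t$ given the history and $z_t$.
Let $S^P_T$ be its wealth. If $S_T$ is the wealth of any strategy, then
$S_T/S^P_T$ is a nonnegative supermartingale by (\ref{KT}). Hence
\begin{equation}\label{kelly}
\sup_T S_T/S^P_T<\infty\quad\mbox{almost surely.}
\end{equation}

{\bf Construction of the portfolio}.
Fix a countable dense set $X_0\subseteq X$. In round $t$, Investor may
replace $\x_t$ by the first element of $X_0$ whose coordinates differ from
those of $\x_t$ by factors at most $\exp(2^{-t})$. This operation is
Borel. It changes the wealth of any sequence of portfolios by a factor at
most $e$. So a Borel strategy ensuring (\ref{goal}) for returns in $X_0$
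gives one for returns in $X$.

Let $G=\{2^i:i\in\mathbb Z\}$ and $E=C\times X_0\times G$, where $X_0$ and
$G$ carry the discrete topology. Elements of $E$ are called letters. A
sequence $(z_t,\x_t,g_t)_{t\ge1}\in E^{\mathbb N}$ is a path together with
targets $g_t$ for the wealth. Strategies do not see the targets. Let $A$
consist of the sequences for which there is a $\theta$ with
\begin{equation}\label{target}
g_t\le S_t(\b_\theta)e^{-r_t(\theta)}<2g_t\qquad\mbox{for all }t.
\end{equation}
The set $A$ is analytic, as a projection of a Borel set.

A strategy with wealth $S_t$ {\it covers} a sequence if
$\inf_tS_t/g_t>0$. A subset of $E^{\mathbb N}$ is {\it small} if one Borel
strategy covers all its elements. Every small set lies in a Borel small
set, namely the set of all sequences covered by that strategy. By mixing,
a countable union of small sets is small. If $A$ is small, then a Borel
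strategy ensures (\ref{goal}) for all $\theta$ and all paths.

We describe the obstacles to smallness by finite objects. For $n\ge0$, an
{\it $n$-fork} is a tuple $(w_1,\dots,w_m)$, $m\ge1$, of words over $E$
with the following properties:
\begin{itemize}
\item the words have the same length $N>n$ and the same first $n$ letters;
\item no strategy satisfies $S_t\ge2^{-n}g_t$ for all $n<t\le N$ on all
$m$ words.
\end{itemize}
A strategy is an arbitrary function of the past. So whether a tuple is a
fork depends only on its components in $X_0\times G$ and on which of its
$mN$ signals are equal. There are countably many such descriptions, and
each defines the intersection of an open and a closed set. Therefore the
forks with given $(n,m,N)$ form a countable union of closed subsets of
$(E^N)^m$. We fix these closed sets and call them the {\it patterns} of
type $(n,m,N)$.

\begin{lemma}\label{lem-free}
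Let $B\subseteq E^{\mathbb N}$ be analytic and let $n\ge0$. If no $n$-fork
consists of prefixes of elements of $B$, then $B$ is small.
\end{lemma}

{\it Proof}. After splitting $B$ into countably many analytic parts, we
may assume that $g_1,\dots,g_n$ are constant on $B$.

Let $h$ be a history of length $t\ge n$, and let $K>0$. Call $(h,K)$
{\it safe} if some strategy, started after $h$ with capital $K$, has
capital at least $g_\tau$ at every time $\tau\ge\max(t,n+1)$, on every
element of $B$ whose path begins with $h$. This strategy need not be
measurable. Increasing $K$ preserves safety.

The set of all strategies is a product of copies of $\Gamma$, so it is
compact. Each single requirement on the capital defines a closed subset
of it. Thus $(h,K)$ is unsafe exactly when the requirements coming from
finitely many elements of $B$ and finitely many times are incompatible.
As for forks, incompatibility depends only on discrete components and on
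equalities between signals, so it is a Borel condition. By projection,
for fixed $t$ and $K$ the unsafe histories form an analytic set.

We construct Borel functions $K_t$, $t\ge n$, with countably many values,
such that $(h,K_t(h))$ is safe for every history $h$ of length $t$. Put
$$
K_n(h)=2^n\prod_{t\le n}\max_j x_t(j).
$$
Take finitely many elements of $B$ whose paths begin with $h$, and take
$N>n$. Their prefixes of length $N$ share the first $n$ letters and do not
form a fork. So some strategy has $S_\tau\ge2^{-n}g_\tau$ on all of them
for $n<\tau\le N$. It also has $S_n\le2^{-n}K_n(h)$. Following its
portfolios after $h$ from capital $K_n(h)$ gives capital at least
$2^nS_\tau\ge g_\tau$. By compactness, $(h,K_n(h))$ is safe.

Suppose that $K_t$ is defined. For a rational $\b\in\Gamma$, let $D_\b$ be
the set of pairs $(h,z)$ such that
$$
\bigl((h,z,\x),\ (1+2^{-t})K_t(h)(\b\cdot\x)\bigr)
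\quad\mbox{is safe for every }\x\in X_0 .
$$
This set is coanalytic, since $X_0$ and the range of $K_t$ are countable.
The sets $D_\b$ cover all pairs $(h,z)$. Indeed, let $\b'$ be the response
to $z$ of a strategy witnessing the safety of $(h,K_t(h))$. Some rational
$\b\in\Gamma$ satisfies $(1+2^{-t})\b\ge\b'$ coordinatewise, and then
$(h,z)\in D_\b$. Theorem~\ref{thm-nov} gives a Borel rational-valued
function $\b^*(h,z)$ with $(h,z)\in D_{\b^*(h,z)}$. Put
$$
K_{t+1}(h,z,\x)=(1+2^{-t})K_t(h)\,(\b^*(h,z)\cdot\x).
$$

Play the uniform portfolio in the first $n$ rounds and $\b^*(h,z)$
afterwards. On each element of $B$, safety gives
$g_t\le K_t\le e^2K_nS^*_t/S^*_n$ for all $t>n$. So this Borel strategy
covers $B$. \qed

The next lemma assembles forks into a tree. Its proof, which extends
finite schemes that no small set can block, follows the method of
Miller~\cite{Mil} for dichotomy theorems in descriptive set theory.

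\begin{lemma}\label{lem-tree}
If $A$ is not small, there is a finitely branching rooted tree without
leaves whose nodes $s$ carry words $w_s$ over $E$ as follows. The root
carries the empty word. The words of the children of $s$ extend $w_s$ and
form a $|w_s|$-fork. The union of the words along any infinite branch
belongs to $A$.
\end{lemma}

{\it Proof}. Let $\psi:\N\to A$ be a continuous surjection. A {\it scheme}
is a finite ordered rooted tree with the following labels. Each node $s$
has a number $n_s$ and a finite string $u_s$ over $\mathbb N$. The root
has number $0$ and the empty string. The string of a child extends that of
its parent by one symbol. An inner node $s$ with $m$ children has a
pattern of some type $(n_s,m,N)$, and all its children have number $N$.

A {\it realization} of a scheme assigns a point $p_\ell\in[u_\ell]$ to
each leaf $\ell$ and a word $w_s\in E^{n_s}$ to each node $s$ so that:
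\begin{itemize}
\item $w_s$ is a prefix of $\psi(p_\ell)$ whenever $\ell$ is $s$ or a
descendant of $s$;
\item the words of the children of each inner node form an element of its
pattern.
\end{itemize}
The realizations form a closed subset of a Polish space. A realization
{\it avoids} a set $I$ if $\psi(p_\ell)\notin I$ for all leaves $\ell$.
A scheme is {\it large} if every small set is avoided by some realization
of it. The one-node scheme is large, because $A$ is not small.

We claim that, for any leaf $\ell$ of a large scheme $\sigma$, some scheme
obtained by giving children to $\ell$ is large. Suppose not. There are
only countably many such extensions, so there is a Borel small set $I$
that no realization of any of them avoids. Let $B$ be the set of values
$\psi(p_\ell)$ over all realizations of $\sigma$ that avoid $I$. It is
analytic.

Suppose that prefixes of $\psi(p^1_\ell),\dots,\psi(p^m_\ell)\in B$ form
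an $n_\ell$-fork, where $p^i_\ell$ comes from the $i$th of $m$
realizations avoiding $I$. Label $\ell$ with a pattern containing this
fork and give it $m$ children. Assign to the $i$th child the point
$p^i_\ell$, the prefix of $p^i_\ell$ of length $|u_\ell|+1$, and the $i$th
word of the fork. Keep the first realization on the rest of the scheme.
All the sequences $\psi(p^i_\ell)$ have the same first $n_\ell$ letters.
So the words of $\ell$ and of its ancestors are prefixes of each of them.
We have realized an extension while avoiding $I$, which is impossible.

By Lemma~\ref{lem-free}, $B$ is therefore small. But no realization of
$\sigma$ avoids $I\cup B$. This contradiction proves the claim.

Apply the claim repeatedly, always at a leaf of least depth. We get large
schemes $\sigma_1,\sigma_2,\dots$ whose union is a finitely branching tree
without leaves. Choose any realization $(p^j_\ell,w^j_s)$ of each
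$\sigma_j$. For a branch $\xi$, let $p_\xi\in\N$ be the union of its
strings, and let $\ell_j$ be the leaf of $\sigma_j$ on $\xi$. Then
$p^j_{\ell_j}\to p_\xi$. Hence, for each node $s$ on $\xi$, the words
$w^j_s$ converge to the prefix of $\psi(p_\xi)$ of length $n_s$. Put
$w_s=\lim_jw^j_s$; this limit does not depend on $\xi$. Patterns are
closed, so the limiting words of the children of $s$ form an $n_s$-fork.
The numbers $n_s$ increase strictly along $\xi$, so the union of the words
on $\xi$ is $\psi(p_\xi)\in A$. \qed

{\bf Calibrated forecasts}.
Suppose for the moment that $C$ and $X$ are compact. Let ${\cal P}(X)$ be
the space of distributions on $X$ with the weak topology. For a continuous
function $F$ on $C\times{\cal P}(X)\times X$, put
$$
d_F(z,p,\x)=F(z,p,\x)-\int F(z,p,\y)\,p(d\y).
$$
Forecasts $p_t$ are {\it weakly calibrated} if
$\frac1T\sum_{t\le T}d_F(z_t,p_t,\x_t)\to0$ for every such $F$. This is
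the form of calibration that deterministic forecasters can
achieve~\cite{KF}. The next lemma is an application of the known method of
defensive forecasting~\cite{CKZV}.

\begin{lemma}\label{lem-cal}
Let $C$ and $X$ be compact, and let a strategy with wealth $S_T$ be given.
There is a deterministic rule producing forecasts $p_t$ and portfolios
$\b^*_t$ that maximize $\int\ln(\b\cdot\x)\,p_t(d\x)$ such that, on every
path, the forecasts are weakly calibrated and $S^*_T\ge S_T/2$ for
all $T$.
\end{lemma}

{\it Proof}. Let $F_1,F_2,\dots$ be dense in the set of continuous $F$
with $\|F\|_\infty\le1/4$. Put
$$
M_T=\frac{S_T}{2S^*_T}+
\sum_{i\ge1}2^{-i-1}\prod_{t\le T}\bigl(1+d_{F_i}(z_t,p_t,\x_t)\bigr),
\qquad M_0=1.
$$
Given the past and $z_t$, we have $M_t=\Phi(p_t,\b^*_t,\x_t)$ with $\Phi$
continuous. Map $(p,\b)$ to the set of pairs $(p',\b')$ in which $p'$
maximizes $\int\Phi(p,\b,\x)\,p'(d\x)$ and $\b'$ maximizes
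$\int\ln(\b'\cdot\x)\,p(d\x)$. This correspondence on the compact convex
set ${\cal P}(X)\times\Gamma$ has a closed graph and nonempty convex
values. By the Kakutani--Fan--Glicksberg theorem it has a fixed point,
which we take as $(p_t,\b^*_t)$. By (\ref{KT}),
$$
\max_\x\Phi(p_t,\b^*_t,\x)=\int\Phi(p_t,\b^*_t,\x)\,p_t(d\x)\le M_{t-1}.
$$
So $M_T\le1$, which gives $S^*_T\ge S_T/2$. Since $\ln(1+d)\ge d-d^2$ for
$|d|\le1/2$, it also gives
$\limsup_T\frac1T\sum_{t\le T}d_F(z_t,p_t,\x_t)\le4\|F\|_\infty^2$ for
each $F=F_i$. By density this holds whenever $\|F\|_\infty\le1/4$. For a
general $F$, apply it to $\pm\epsilon F$, divide by $\epsilon$, and let
$\epsilon\to0$. \qed

We can now prove the main theorem.

\begin{theorem}\label{thm-main}
For every Borel class $\{\b_\theta\}$ and every regret bound
$r_T(\theta)$, the following are equivalent.
\begin{itemize}
\item[(a)] Some deterministic Borel strategy satisfies (\ref{goal}) for
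every $\theta$ and every path.
\item[(b)] Some randomized strategy satisfies (\ref{goal}) almost surely,
for each $\theta$ and each path.
\item[(c)] In every simple market, with probability one, the log-optimal
portfolio of that market satisfies (\ref{goal}) for all $\theta$.
\end{itemize}
If they fail, there is one simple market in which every strategy almost
surely violates (\ref{goal}) for some $\theta$. If they hold and $C$ and
$X$ are compact, then (\ref{goal}) is achieved for all $\theta$ and all
paths by a portfolio that is log-optimal for deterministic weakly
calibrated forecasts.
\end{theorem}

{\it Proof}. Clearly (a) implies (b). It implies (c) by (\ref{kelly}), and
it implies the last assertion by Lemma~\ref{lem-cal}.

Suppose that (a) fails. Then $A$ is not small, and Lemma~\ref{lem-tree}
gives a tree. Consider a node $s$ with $|w_s|=n$, whose children carry
words $w_1,\dots,w_m$ of length $N$. Each strategy defines a vector with
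coordinates $S_t(w_i)/g_t(w_i)$, where $i\le m$ and $n<t\le N$. These
vectors form a compact set, which is convex by mixing. The words form a
fork, so each vector has a coordinate below $2^{-n}$. By the minimax
theorem there is a probability vector $q_s(i,t)$ such that
\begin{equation}\label{sep}
\sum_{i,t}q_s(i,t)\frac{S_t(w_i)}{g_t(w_i)}\le2^{-n}
\qquad\mbox{for every strategy.}
\end{equation}

Choose a random branch by moving from each node $s$ to its $i$th child
with probability $\sum_tq_s(i,t)$. The branch defines an element of $A$.
Its first $t$ letters are determined by the node at depth $t$, so its path
is a simple market.

Fix a strategy. Let $Y_d$ be the minimum of $S_t/g_t$ over the rounds
added in the step from depth $d$ to depth $d+1$. A word at depth $d$ has
length at least $d$, so (\ref{sep}) gives $\mathbb EY_d\le2^{-d}$.
Therefore $\sum_dY_d<\infty$ and
\begin{equation}\label{ruin}
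\inf_tS_t/g_t=0\quad\mbox{almost surely.}
\end{equation}
Every branch has a $\theta$ satisfying (\ref{target}), and (\ref{ruin})
means that (\ref{goal}) fails for this $\theta$. This applies in
particular to the log-optimal portfolio of the market, so (c) fails.

For a randomized strategy, (\ref{ruin}) holds for each value of the seed.
The event is jointly measurable in the branch and the seed, because the
tree contains only countably many histories. By Fubini's theorem there is
a branch on which it holds for almost every seed. The path of this branch
and its $\theta$ refute (b). \qed

\section{Rate of convergence}\label{rate}

In this section $C=[0,1]$. Put $\gamma=1/3$ if $X$ is a cube, and
$\gamma=1/2$ if $X$ is the orthant. For $\c\in\Gamma$ and $\epsilon>0$ we
write
$$
\c^\epsilon=(\c+\epsilon\one)/(1+k\epsilon),\qquad\one=(1,\dots,1).
$$

For the cube, the following theorem gives the rate $o(T^{-2/3})$ in
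(\ref{old}). The upper bound is proved directly, which makes it uniform
over paths. It is not uniform in $\b$, so it is consistent with the
minimax lower bounds. Its statistical analogues are the superefficiency
results of Brown et al.~\cite{BLZ} and the individual lower rates of Antos
et al.~\cite{AGK}.

\begin{theorem}\label{thm-rate}
(i) There is a deterministic strategy such that, for every Lipschitz
$\b:[0,1]\to\Gamma$, the supremum of $R_T(\b)$ over all paths is
$o(T^\gamma)$.

(ii) Let $\delta_T>0$ and $\delta_T\to0$. For every randomized strategy
there are a path and a function $\b$ with $1$-Lipschitz coordinates such
that $\limsup_TR_T(\b)/(\delta_TT^\gamma)=\infty$ almost surely.
\end{theorem}

{\it Proof}. (i) Let $H$ be the Hilbert space of absolutely continuous
$f:[0,1]\to\mathbb R^k$ with
$\|f\|^2=|f(0)|^2+\int_0^1|f'|^2<\infty$. It contains all Lipschitz
functions, and it is separable. Below, $c$ denotes constants depending
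only on $k$ and $X$.

Given $f\in H$, $\epsilon\in(0,1)$ and an integer $n\ge1/\epsilon$, we
construct a strategy such that, for every $\Gamma$-valued $\b$ with
$\|\b-f\|\le\epsilon$, every path and every $T$,
\begin{equation}\label{local}
R_T(\b)\le
\begin{cases}
\epsilon^2n/2+c\sqrt{T/n}&\mbox{for the cube,}\\
c\epsilon n+kT/n&\mbox{for the orthant.}
\end{cases}
\end{equation}
This is enough. Mix these strategies over $f$ in a countable dense set,
rational $\epsilon$, and $n$, with weights proportional to $n^{-2}$ for
each pair $(f,\epsilon)$. Given $\b$ and $\epsilon$, choose $f$ within
$\epsilon$ of $\b$, and take $n=\lceil T^\gamma/\sqrt\epsilon\,\rceil$.
For large $T$ the mixture has regret at most
$c\epsilon^{1/4}T^\gamma+O(\ln T)$, uniformly over paths. Since $\epsilon$
is arbitrary, (i) follows.

For the orthant we use the entropy bound of Birman and
Solomyak~\cite{BS}. For $0<\delta\le1$, the unit ball of $H$ is covered by
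at most $e^{c/\delta}$ sets of uniform diameter at most $\delta$. Take
$\delta=1/(\epsilon n)$. We obtain at most $e^{c\epsilon n}$ functions
$\c:[0,1]\to\Gamma$ such that each admissible $\b$ is uniformly within
$1/n$ of one of them. Then $\b(z)\le(1+k/n)\,\c(z)^{1/n}$ coordinatewise.
The uniform mixture of the strategies $\c(z)^{1/n}$ satisfies
(\ref{local}).

For the cube we use the kernel form~\cite{CLV} of the online Newton
step~\cite{HAK}. Let $\beta=(\lambda_1/\lambda_2)^2$, $Q_0=nI$ and
$v_1=f$, and write $\|w\|_t^2=\langle w,Q_tw\rangle$. In round $t$, let
$w_t$ be the projection of $v_t$, in the norm $\|\cdot\|_{t-1}$, onto the
closed convex set $\{w\in H:w(z_t)\in\Gamma\}$. Play $\b^*_t=w_t(z_t)$ and
put
$$
\y_t=\frac{\x_t}{\b^*_t\cdot\x_t},\qquad
\phi_t(z)=(1+\min(z,z_t))\,\y_t,
$$
$$
Q_t=Q_{t-1}+\beta\,\phi_t\otimes\phi_t,\qquad
v_{t+1}=w_t+Q_t^{-1}\phi_t .
$$
Then $\langle\phi_t,w\rangle=\y_t\cdot w(z_t)$ for all $w\in H$, and
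$\beta|\y_t|^2\le k$.

Let $u_t=\langle\phi_t,\b-w_t\rangle$. The regret in round $t$ is
$\ln(1+u_t)$. Since $1+u_t\le\lambda_2/\lambda_1$, it is at most
$u_t-\beta u_t^2/2$. The projection does not increase the distance to
$\b$, so
$$
\|v_{t+1}-\b\|_t^2\le\|v_t-\b\|_{t-1}^2+\beta u_t^2-2u_t+
\langle\phi_t,Q_t^{-1}\phi_t\rangle .
$$
With determinants taken on the span of $\phi_1,\dots,\phi_T$, we have
$$
\beta\langle\phi_t,Q_t^{-1}\phi_t\rangle
=1-\frac{\det Q_{t-1}}{\det Q_t}\le\ln\frac{\det Q_t}{\det Q_{t-1}}.
$$
Summing over $t$ gives
\begin{equation}\label{ons}
2R_T(\b)\le n\epsilon^2+\beta^{-1}\sum_i\ln(1+\mu_i/n),
\end{equation}
where $\mu_1\ge\mu_2\ge\dots$ are the eigenvalues of
$\beta\sum_{t\le T}\phi_t\otimes\phi_t$.

The sum of these eigenvalues is at most $2kT$. Let $m\ge1$. Rounding $z_t$
down to a multiple of $1/m$ changes $\phi_t$ by a vector of squared norm
at most $|\y_t|^2/m$. The rounded vectors lie in a subspace of dimension
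$k(m+1)$. Hence $\sum_{i>k(m+1)}\mu_i\le kT/m$, and so
$\mu_{k(2m+1)}\le T/m^2$. It follows that $\mu_i\le cT/i^2$ for all $i$.
Finally,
$\sum_i\ln(1+a/i^2)\le\int_0^\infty\ln(1+a/s^2)\,ds=\pi\sqrt a$ for $a>0$.
Thus (\ref{ons}) implies (\ref{local}).

(ii) Rescaling all returns by a constant does not change the regret. So we
may assume that $\one$ is an interior point of $X$. We use returns
$\x_t=(1+\xi_t,1,\dots,1)$ with independent $\xi_t$ of mean zero. The
wealth of every strategy is then a nonnegative martingale, and is almost
surely bounded.

Let $h$ be a small negative power of $2$. An {\it $h$-block} consists of
$h^{1-1/\gamma}$ rounds with the same signal and with the law of $\xi_t$
given below. Let $W$ be the sum of $\ln(1+h\xi_t)$ over the block.
\begin{itemize}
\item For the cube, let $\xi_t=\pm\eta$ with equal probabilities, for a
fixed small $\eta\in(0,1/2]$. Then $W\ge h\sum\xi_t-\eta^2$, and
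$h\sum\xi_t$ converges in law to $N(0,\eta^2)$ as $h\to0$.
\item For the orthant, let $\xi_t=(1/h-1)/2$ with probability $h$, and
$\xi_t=-1/2$ otherwise. Then $W$ converges in law to $L\ln(3/2)-1/2$,
where $L$ is Poisson with mean $1$.
\end{itemize}
In both cases there is $\kappa>0$ with $\Pr(W\ge\kappa)\ge\kappa$ for all
small $h$.

Choose a decreasing sequence of such values $h_l\le4^{-l}$ with
$\delta_T\le4^{-l}$ for all $T\ge1/h_l$. At stage $l=1,2,\dots$, cut
$[2^{-l},2^{-l+1}]$ into $m_l=2^{-l-1}/h_l\ge2^{l-1}$ cells of width
$2h_l$. Play one $h_l$-block at the centre of each cell. The stage ends at
time $T_l=\sum_{i\le l}2^{-i-1}h_i^{-1/\gamma}$, and
$1/h_l\le T_l\le h_l^{-1/\gamma}$.

On a cell whose block has $W\ge\kappa$, let $f$ be the tent function of
height $h_l$. Let $f=0$ elsewhere. Then $f$ is $1$-Lipschitz; put
$\b=(f,1-f,0,\dots,0)$. Each block with a tent adds $W\ge\kappa$ to
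$\ln S_T(\b)$, and the other blocks add zero. By Hoeffding's inequality
and the Borel--Cantelli lemma, almost surely stage $l$ has at least
$\kappa m_l/2$ tents for all large $l$. For such $l$,
$$
\ln S_{T_l}(\b)\ge\kappa^22^{-l-2}/h_l\ge
\kappa^22^{l-2}\max\bigl(1,\delta_{T_l}T_l^\gamma\bigr).
$$
Since $S^*_T$ is bounded, $R_{T_l}(\b)/(\delta_{T_l}T_l^\gamma)\to\infty$
almost surely. By Fubini's theorem we can fix a path, and with it $\b$,
for which this holds for almost every seed. \qed

\section{The exact cost of discontinuous stationary strategies}
\label{disc}

Let $X$ be a cube or the orthant, and let $C$ be any Polish space. For
portfolios $\a$ and $\c$ put
$$
D(\a\|\c)=\sup_{\x\in X}\ln\frac{\a\cdot\x}{\c\cdot\x}\ \ge0 .
$$
Let $Z\subseteq C$ be countable and nonempty. A {\it ball of radius $v$}
in $\Gamma^Z$ is a set $\{\a:\sup_{z\in Z}D(\a(z)\|\c(z))\le v\}$, where
$\c\in\Gamma^Z$. Let $v_Z(\F)$ be the infimum of the $v$ for which
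countably many balls of radius $v$ cover the restrictions of the members
of $\F$ to $Z$. Define
$$
v(\F)=\sup_Zv_Z(\F)\in[0,\ln k].
$$
This definition involves only single rounds of trading. Nevertheless it
gives the value of the infinite game.

\begin{theorem}\label{thm-value}
For every Borel class $\F$ there is a deterministic Borel strategy such
that
\begin{equation}\label{value}
\liminf_{T\to\infty}\frac1T\ln\frac{S^*_T}{S_T(\b)}\ge-v(\F)
\end{equation}
for all $\b\in\F$ and all paths. For every $v<v(\F)$ and every randomized
strategy there are $\b\in\F$ and a path such that $R_T(\b)\ge vT-O(1)$
almost surely.
\end{theorem}

{\it Proof}. Let $v>v(\F)$. We check condition (c) of
Theorem~\ref{thm-main} for $r_T=vT$. A simple market uses only a countable
set $Z$ of signals. Let $\c_1,\c_2,\dots$ be the centres of a cover of
radius $v$ on $Z$. By (\ref{kelly}), almost surely each of the ratios
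$S_T(\c_i)/S^P_T$ is bounded. Every $\b\in\F$ satisfies
$S_T(\b)\le e^{vT}S_T(\c_i)$ for some $i$ and all $T$. So (c) holds, and
hence (a). Mixing the resulting strategies for $v=v(\F)+1/j$, $j\ge1$,
gives (\ref{value}).

Now let $v<v(\F)$, and choose $Z$ with $v<v_Z(\F)$. The restrictions of
$\F$ to $Z$ form an analytic subset of $\Gamma^Z$. Let $\psi$ be a
continuous map from $\N$ onto it. Call a string $u$ {\it heavy} if
countably many balls of radius $v$ cannot cover $\psi([u])$. The empty
string is heavy. Let $Y$ be the set of points of $\N$ all of whose
prefixes are heavy. Its complement is a countable union of sets $[u]$ with
$u$ not heavy.

Thus, for a heavy $u$, the set $\psi(Y\cap[u])$ does not lie in a single
ball of radius $v$. So there is $z\in Z$ with the following property: for
every $\c\in\Gamma$, some $p\in Y\cap[u]$ and $\x\in X$ satisfy
$\c\cdot\x<e^{-v}\,\psi(p)(z)\cdot\x$. By compactness of $\Gamma$,
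finitely many pairs $(p_i,\x^i)$ suffice. The minimax theorem gives
probabilities $q_i$ with
$$
\max_{\c\in\Gamma}\sum_iq_i\frac{\c\cdot\x^i}{\psi(p_i)(z)\cdot\x^i}
<e^{-v}.
$$
Take a prefix $u_i$ of $p_i$ that is longer than $u$, and put
$a_i=\inf_{p\in[u_i]}\psi(p)(z)\cdot\x^i$. The strings $u_i$ are heavy. If
they are long enough, continuity of $\psi$ gives
$\sum_iq_i(\c\cdot\x^i)/a_i\le e^{-v}$ for all $\c\in\Gamma$.

Market starts from the empty string. In state $u$ it shows $z$, draws $i$
with probability $q_i$, shows $\x^i$ and moves to state $u_i$. Let $G_T$
be the product of the numbers $a_i$ drawn in the first $T$ rounds. The
states converge to a point $p\in\N$. Any $\b\in\F$ with restriction
$\psi(p)$ satisfies $S_T(\b)\ge G_T$ for all $T$. On the other hand,
$e^{vT}S^*_T/G_T$ is a nonnegative supermartingale, so it is almost surely
bounded. Fubini's theorem lets us fix the draws of Market, and with them
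the path and $\b$. \qed

To evaluate $v(\F)$ we use the following observation:
\begin{equation}\label{pert}
D(\a\|\c)\le v,\quad\|\a'-\a\|_\infty\le\epsilon
\quad\Longrightarrow\quad D(\a'\|\c^\epsilon)\le v+k\epsilon .
\end{equation}
Indeed,
$\a'\cdot\x\le(\a+\epsilon\one)\cdot\x\le
e^v(1+k\epsilon)\,\c^\epsilon\cdot\x$.

For compact $C$, the continuous functions $C\to\Gamma$ form a Polish space
in the uniform norm. They are thus a Borel class, and separability
together with (\ref{pert}) gives $v(\F)=0$. So (\ref{value}) contains
(\ref{old}), without randomization and without bounds on the returns.

For functions with jumps the value is also explicit. Define the size of a
jump from $\a$ to $\a'$ by
$$
\rho(\a,\a')=\inf_{\c\in\Gamma}\max\bigl(D(\a\|\c),D(\a'\|\c)\bigr).
$$
By (\ref{pert}), moving each argument by at most $\epsilon$ changes $\rho$
by at most $k\epsilon$.

\begin{corollary}\label{cor}
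Let $\F$ be a Borel class on $C=[0,1]$ whose members have one-sided limits
everywhere. Let $J_v$ be the set of $\zeta\in(0,1)$ such that
$\rho(\b(\zeta-),\b(\zeta+))>v$ for some $\b\in\F$. Then
$$
v(\F)=\inf\{v\ge0: J_v\mbox{ is at most countable}\}.
$$
\end{corollary}

{\it Proof}. Suppose that $J_v$ is countable. Fix a countable $Z$, a
number $\epsilon>0$ and $\b\in\F$. Each $\zeta\in[0,1]$ lies in a
relatively open interval $U$ with rational endpoints on which $\b$ is
within $\epsilon$ of $\b(\zeta-)$ to the left of $\zeta$, and within
$\epsilon$ of $\b(\zeta+)$ to the right.

By (\ref{pert}) there is a rational-valued function $\c$ with
$D(\b(z)\|\c(z))\le v+O(\epsilon)$ on $U\cap Z$, of the following form. If
$\zeta\in J_v\cup Z\cup\{0,1\}$, it takes one value to the left of
$\zeta$, one at $\zeta$ and one to the right. Otherwise it is constant.
Finitely many of the intervals $U$ cover $[0,1]$. So the restriction of
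$\b$ lies in a ball of radius $v+O(\epsilon)$ around a rational-valued
step function with breakpoints in $J_v\cup Z\cup\mathbb Q$. There are
countably many such functions. Hence $v(\F)\le v$.

Conversely, let $v>v(\F)$. Take $Z=\mathbb Q\cap[0,1]$ and a cover by
balls of radius $v$ with centres $\c_i$. For each $\zeta\in J_v$ choose a
function $\b_\zeta\in\F$ witnessing this, and the index $i$ of a ball
containing its restriction. By continuity of $\rho$ we can also choose a
rational $\epsilon>0$, rational portfolios $\a,\a'$ with
$\rho(\a,\a')>v+k\epsilon$, and a rational interval $U\ni\zeta$ on which
$\b_\zeta$ is within $\epsilon$ of $\a$ to the left of $\zeta$ and within
$\epsilon$ of $\a'$ to the right.

If $J_v$ were uncountable, two points $\zeta<\zeta'$ would have the same
data $(i,\epsilon,\a,\a',U)$. Take a rational $z$ between them. Then
$\b_{\zeta'}(z)$ is within $\epsilon$ of $\a$, and $\b_\zeta(z)$ is within
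$\epsilon$ of $\a'$. Applying (\ref{pert}) with $\c=\c_i(z)$ gives
$\rho(\a,\a')\le v+k\epsilon$, a contradiction. \qed

For the orthant, $D(\a\|\c)=\ln\max_ja(j)/c(j)$, where coordinates with
$a(j)=0$ are omitted. Therefore
$\rho(\a,\a')=\ln(1+\frac12\|\a-\a'\|_1)$.

As another example, take the market $X=[1,2]^2$ used in~\cite{Vyu} to
exhibit a loss of $1/8$ bit per round. Let $\F$ consist of the rules that
hold the first asset when $z<\theta$ and the second asset otherwise, for
$\theta\in[0,1]$. Every jump has size $\ln(4/3)$. The uniform portfolio
attains this value, and the returns $(2,1)$ and $(1,2)$ show that no
portfolio does better. So the optimal loss against this class is exactly
$\log_2(4/3)\approx0.415$ bits per round.

\section{Conclusion}

For every Borel reference class, the regret bounds attainable on all
market sequences are, up to additive constants, exactly those attained by
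the log-optimal portfolio in all simple stochastic markets. A worst-case
guarantee can therefore be proved under the assumption that the law of the
market is known. Conversely, every unattainable guarantee is refuted by a
single stochastic market. This principle gave the optimal constant in the
growth-rate inequality for all Borel classes. For Lipschitz functions of a
real signal we found the optimal rates $o(T^{1/3})$ and $o(T^{1/2})$.

The general construction has two limitations. It produces a Borel strategy
and gives no algorithm for computing it. It also gives no control of the
additive constant, which may depend on the path. The bounds of
Theorem~\ref{thm-rate}(i) are uniform over paths, but we have not studied
the cost of computing the mixtures that attain them.

\begin{thebibliography}{99}

\bibitem{AABR} Abernethy, J., Agarwal, A., Bartlett, P., Rakhlin, A.:
A stochastic view of optimal regret through minimax duality. COLT (2009)

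\bibitem{Alg} Algoet, P.: Universal schemes for prediction, gambling and
portfolio selection. Ann. Probab. 20 (1992)

\bibitem{AC} Algoet, P., Cover, T.: Asymptotic optimality and asymptotic
equipartition properties of log-optimum investment. Ann. Probab. 16 (1988)

\bibitem{AGK} Antos, A., Gy\"orfi, L., Kohler, M.: Lower bounds on the
rate of convergence of nonparametric regression estimates. J. Statist.
Plann. Inference 83 (2000)

\bibitem{AHLM} Athreya, K., Hitchcock, J., Lutz, J., Mayordomo, E.:
Effective strong dimension in algorithmic information and computational
complexity. SIAM J. Comput. 37 (2007)

\bibitem{BRK} Bhatt, A., Ryu, J., Kim, Y.-H.: On universal portfolios with
continuous side information. arXiv:2202.02431 (2022)

\bibitem{BFR} Bilodeau, B., Foster, D.J., Roy, D.: Tight bounds on minimax
regret under logarithmic loss via self-concordance. ICML (2020)

\bibitem{BS} Birman, M., Solomyak, M.: Piecewise-polynomial approximations
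of functions of the classes $W_p^\alpha$. Mat. Sbornik 73 (1967)

\bibitem{BHM} Bousquet, O., Hanneke, S., Moran, S., van Handel, R.,
Yehudayoff, A.: A theory of universal learning. STOC (2021)

\bibitem{Bre} Breiman, L.: Optimal gambling systems for favorable games.
Fourth Berkeley Symposium on Mathematical Statistics and Probability (1961)

\bibitem{BLZ} Brown, L., Low, M., Zhao, L.: Superefficiency in
nonparametric function estimation. Ann. Statist. 25 (1997)

\bibitem{CLV} Calandriello, D., Lazaric, A., Valko, M.: Second-order
kernel online convex optimization with adaptive sketching. ICML (2017)

\bibitem{CKZV} Chernov, A., Kalnishkan, Y., Zhdanov, F., Vovk, V.:
Supermartingales in prediction with expert advice. Theoret. Comput. Sci.
411 (2010)

\bibitem{Cov} Cover, T.: Universal portfolios. Math. Finance 1 (1991)

\bibitem{CO} Cover, T., Ordentlich, E.: Universal portfolios with side
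information. IEEE Trans. Inform. Theory 42 (1996)

\bibitem{CSW} Cuchiero, C., Schachermayer, W., Wong, T.-K.L.: Cover's
universal portfolio, stochastic portfolio theory, and the num\'eraire
portfolio. Math. Finance 29 (2019)

\bibitem{FRS} Foster, D.J., Rakhlin, A., Sridharan, K.: Adaptive online
learning. NIPS (2015)

\bibitem{Fro} Frongillo, R.: Minimax duality in game-theoretic
probability. arXiv:2512.21026 (2025)

\bibitem{GLU} Gy\"orfi, L., Lugosi, G., Udina, F.: Nonparametric
kernel-based sequential investment strategies. Math. Finance 16 (2006)

\bibitem{HW} Hanneke, S., Wang, H.: A theory of optimistically universal
online learnability for general concept classes. NeurIPS (2024)

\bibitem{HAK} Hazan, E., Agarwal, A., Kale, S.: Logarithmic regret
algorithms for online convex optimization. Machine Learning 69 (2007)

\bibitem{JPR} Jia, Z., Polyanskiy, Y., Rakhlin, A.: On the minimax regret
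of sequential probability assignment via square-root entropy.
arXiv:2503.17823 (2025)

\bibitem{JP} Joyce, H., Preiss, D.: On the existence of subsets of finite
positive packing measure. Mathematika 42 (1995)

\bibitem{KF} Kakade, S., Foster, D.P.: Deterministic calibration and Nash
equilibrium. J. Comput. System Sci. 74 (2008)

\bibitem{Kec} Kechris, A.: Classical Descriptive Set Theory. Springer (1995)

\bibitem{LGW1} Liautaud, P., Gaillard, P., Wintenberger, O.:
Minimax-optimal and locally-adaptive online nonparametric regression.
arXiv:2410.03363 (2024)

\bibitem{LGW2} Liautaud, P., Gaillard, P., Wintenberger, O.: Minimax
adaptive online nonparametric regression over Besov spaces.
arXiv:2505.19741 (2025)

\bibitem{Lu1} Lu, Z.: When is inductive inference possible? NeurIPS (2024)

\bibitem{Lu2} Lu, Z.: An order-theoretic characterization of consistent
inductive inference. arXiv:2609.28551 (2026)

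\bibitem{Mar} Martin, D.: The determinacy of Blackwell games. J. Symbolic
Logic 63 (1998)

\bibitem{Mil} Miller, B.: The graph-theoretic approach to descriptive set
theory. Bull. Symbolic Logic 18 (2012)

\bibitem{RS} Rakhlin, A., Sridharan, K.: Online nonparametric regression.
COLT (2014)

\bibitem{SV} Shafer, G., Vovk, V.: Game-Theoretic Foundations for
Probability and Finance. Wiley (2019)

\bibitem{Vov} Vovk, V.: Competing with stationary prediction strategies.
arXiv:cs/0607067 (2006)

\bibitem{Vyu} V'yugin, V.: Log-optimal portfolio selection using the
Blackwell approachability theorem. arXiv:1410.5996 (2014)

\end{thebibliography}
\end{document}
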